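# Memoryless Regional Feedback for Maximal Observability Blocking in Synchronization Networks with Unknown Surroundings

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of hiding a region of a network synchronization process from an observer who measures every node outside it is studied. The network is strongly connected, with scalar nodes and time-invariant diffusive couplings. Couplings that touch the region are linear and known. The others are unknown, and may be nonlinear with slopes between positive bounds. First, a memoryless piecewise-linear feedback is constructed from the region's weights alone. It reads only the net coupling inputs of the region's nodes and actuators, preserves synchronization in every such network, and hides the largest subspace that any synchronizing controller with the same actuators can hide. Next, nonlinearity is shown to be necessary in general: for one region, each linear regional gain that hides this subspace is destabilized by some directed surroundings. Finally, linear gains are obtained for linear networks from a few global parameters. In undirected networks, under nondegeneracy conditions, actuators at distance $d$ from the region's cutset permit the $d+1$ slowest eigenvalues and eigenvectors to be kept while stability is maintained. This number cannot be increased in general.

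## I. Introduction

An authority that operates part of a dynamical network may wish to keep other stakeholders from estimating its states, while still taking part in the network's collective behavior. Al Maruf and Roy [1] posed this as the design of *observability-blocking* feedback for a synchronization model. Their designs assign an eigenvector that vanishes on a vertex-cutset between the actuators and the observer. With full state feedback, all eigenvalues can be left in place.

The problem is harder when the feedback is *regional*, that is, restricted to states near the authority's own nodes. The regional design of [1] hides a selected mode. It assumes controllability and two more actuators than cutset vertices, and it seeks stability through a gain whose required size depends on the rest of the network. Moreno and Al Maruf [4] recently gave a static output-feedback design that keeps some eigenvalues, and noted that the others may become unstable. Their observer-based alternative keeps all eigenvalues, but runs a model of the entire network.

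These results leave a basic question open: how much privacy is lost when a memoryless controller can neither measure nor model its surroundings? We show that none is lost, provided the region is linear and the observer may measure every node outside it. The contributions are as follows.

- A piecewise-linear law, computed from regional data alone, hides everything that any synchronizing controller with the same actuators can hide, including centralized and dynamic ones. It preserves synchronization for all strongly connected, time-invariant diffusive surroundings of the class in Section II. Authorities with disjoint regions and actuators can apply it without coordinating (Theorem 1).

- Linear gains cannot always do this. We exhibit a region for which every maximally hiding linear regional gain is unstable in some linear directed network (Theorem 2).

- In a linear network, a linear gain suffices once the Laplacian's left null vector is known on the cutset (Theorem 3). In an undirected network, each hop between the actuators and the cutset allows one more slow mode to be kept, if the slow eigenvalues are known and nondegeneracy conditions hold (Theorem 4). This count is sharp for a class of networks with a single cut vertex (Theorem 5).

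The study connects to work on observability blocking for higher-order integrators [2], on choosing states to withhold from measurement [3], on feedback against topology inference [5], and on disturbance decoupling in networks [6]. Several of our tools are classical. The bound on what can be hidden comes from geometric control [7]. The controller uses Rice's strict Chebyshev approximation [8], [9], and its analysis uses a norm of the vector field as a Lyapunov function, as is done for monotone systems [12]. The advantage of nonlinear over linear static feedback has a precedent in $\ell_1$-optimal control [10], [11]. The linear designs borrow the stability-preserving Galerkin projection from model reduction [13]. What we add is the use of such projections as feedback laws that are at once regional, maximally hiding and synchronizing, together with the two impossibility results.

Section II formulates the problem, and Section III collects preliminaries. Section IV contains the designs and proofs. Examples and conclusions follow in Sections V and VI.

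## II. Problem Formulation

Consider a strongly connected digraph on nodes $1,\dots,n$, with dynamics

$$\dot x=f(x)+Bu,\qquad f_i(x)=\sum_{(j,i)\in\mathcal E}\psi_{ji}(x_j-x_i).\tag{1}$$

Each coupling $\psi_{ji}$ is continuously differentiable, with $\psi_{ji}(0)=0$ and $0<\underline w\le\psi_{ji}'\le\overline w$. We call $f_i(x)$ the *drift* of node $i$. The matrix $J(x)=-Df(x)$ is a Laplacian with edge weights in $[\underline w,\overline w]$, and we set $L=J(0)$. The network is *linear* if every $\psi_{ji}(s)=w_{ji}s$. Then $f(x)=-Lx$, which is the model of [1].

A *region* consists of:

- a nonempty proper subset $S$ of *private* nodes;
- a cutset $K$, disjoint from $S$, containing every outside node joined to $S$ by an edge in either direction;
- a set $Q\subseteq S\cup K$ of $q$ actuation nodes, whose indicator vectors are the columns of $B$.

Every edge with an endpoint in $S$ is assumed to be linear. The sets $S,K,Q$, these edges and their weights are the *regional data*. Everything else belongs to the *surroundings*, including $n$, $\underline w$ and $\overline w$. Write $\mathbb R^S$ for the vectors supported on $S$. For $h\in\mathbb R^S$, the vector $Lh$ is determined by the regional data, and

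$$f(x+h)=f(x)-Lh,\qquad J(x)h=Lh.\tag{2}$$

The observer knows the network and the control law, and measures all states outside $S$. A controller *hides* a subspace $\mathcal U\subseteq\mathbb R^S$ if, for all $x_0$ and all $h\in\mathcal U$, the trajectories from $x_0$ and $x_0+h$ agree outside $S$ at all times. The observer then cannot determine any linear statistic of $x_0$ that is nonzero on $\mathcal U$. A controller *preserves synchronization* if each consensus state $\alpha\mathbf 1$ is an equilibrium and every trajectory converges to a consensus state.

Our goal is to hide as large a subspace as possible while preserving synchronization. The controller is to be memoryless, designed from the regional data, and driven by the drifts on $R=S\cup Q$. If $Q\subseteq S$, these drifts are functions of state differences within $S\cup K$. An actuator on the cutset must also know its own drift, which includes its net inflow from the surroundings.

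## III. Preliminaries

We first identify the most that can be hidden. Let $\mathcal H$ be the set of initial values of solutions of

$$\dot h=-Lh+Bv,\qquad h(t)\in\mathbb R^S\ \text{ for all }t\ge0,\qquad h(t)\to0,$$

with $v$ locally integrable. This subspace depends only on the regional data. It is the largest stabilizability subspace in $\mathbb R^S$, and standard algorithms compute it [7].

**Proposition 1:**

*(a) There are a basis matrix $V$ of $\mathcal H$ and matrices $W,\Lambda$, obtained from the regional data, such that $-\Lambda$ is Hurwitz and*

$$LV+BW=V\Lambda.\tag{3}$$

*(b) Suppose two trajectories $x,x'$ of (1), under arbitrary locally integrable inputs, agree outside $S$ and converge to consensus states. Then $x'(0)-x(0)\in\mathcal H$.*

*(c) If $q\ge|K|+1$, then $\mathcal H\ne\{0\}$. If $i\in S$ and there are $|K|+1$ vertex-disjoint paths from $Q$ to $K\cup\{i\}$, then for generic regional weights some $h\in\mathcal H$ has $h_i\ne0$.*

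**Proof:** (a) By time invariance, a solution as in the definition stays in $\mathcal H$. Hence $L\int_0^th\in\mathcal H+\operatorname{im}B$. Dividing by $t$ and letting $t\to0$ gives $L\mathcal H\subseteq\mathcal H+\operatorname{im}B$, so $LV+BW_0=V\Lambda_0$ for some $W_0,\Lambda_0$.

Let the columns of $VB_0=BN$ span $\mathcal H\cap\operatorname{im}B$. The trajectories $h=V\eta$ in $\mathcal H$ are those of $\dot\eta=-\Lambda_0\eta+B_0v_0$. Every state of this system can be steered asymptotically to zero, so it is stabilizable. For a stabilizing gain $F_0$, take $\Lambda=\Lambda_0+B_0F_0$ and $W=W_0+NF_0$.

(b) The two limits coincide, because $S$ is a proper subset. By (2), $h=x'-x$ satisfies the conditions defining $\mathcal H$.

(c) Consider $(L-2I)h+Bw=0$ with $h\in\mathbb R^S$. Every solution has $h\in\mathcal H$, as the trajectory $e^{-2t}h$ shows. There are $|S|+|K|$ equations and $|S|+q$ unknowns, and a nonzero solution has $h\ne0$. This proves the first claim.

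For the second, append the equation $h_i=1$ and use the standard linking argument [14]. Give the path edges weight one and all other edges weight zero. Any right-hand side can then be attained by solving backward along the paths. The system therefore has full row rank for generic weights. ∎

By part (b), no synchronizing controller acting at $Q$ hides more than $\mathcal H$, whatever it measures or remembers. Part (c) shows that $\mathcal H$ can involve every private node even when $q=|K|+1$.

Our second tool is strict Chebyshev approximation [8], [9], for which we include a short proof. Fix a subspace $\mathcal G\subseteq\mathbb R^n$. A nonzero vector $g$ *improves* $\zeta$ if $g_i\zeta_i<0$ at every index $i$ that maximizes $|\zeta_i|$ over the support of $g$. Let $\Sigma$ be the set of vectors that no element of $\mathcal G$ improves.

**Proposition 2:** *The set $\Sigma$ is a closed cone, and each coset $\omega+\mathcal G$ contains exactly one point $\rho(\omega)$ of $\Sigma$. This point is obtained by minimizing the largest absolute entry over the coset, then the second largest, and so on. The map $\rho$ is piecewise linear and globally Lipschitz.*

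**Proof:** The successive minimizations have a solution $\zeta$, by compactness. Suppose $g\in\mathcal G$ improves $\zeta$, and let $m$ be the maximum of $|\zeta_i|$ on the support of $g$. For small $\epsilon>0$, the vector $\zeta+\epsilon g$ has the same entries of modulus above $m$, and fewer of modulus $m$. This contradicts minimality, so $\zeta\in\Sigma$.

Let $\zeta\ne\zeta'$ lie in one coset, and put $g=\zeta'-\zeta$. Order the pair so that $\zeta$ has at least as large a maximum modulus as $\zeta'$ on the support of $g$. At a maximizing index, $|\zeta_i'|\le|\zeta_i|$ and $\zeta_i'\ne\zeta_i$, so $g_i\zeta_i<0$. Thus $\zeta\notin\Sigma$, which proves uniqueness.

Being improved by a given $g$ is an open condition on $\zeta$. It depends only on the signs of the numbers $\zeta_i$ and $\zeta_i\pm\zeta_j$. Hence $\Sigma$ is a finite union of closed polyhedral cones $\mathcal C$. By uniqueness, $\operatorname{span}\mathcal C=\mathcal C-\mathcal C$ meets $\mathcal G$ only at zero. So $\rho$ agrees with a linear map on each polyhedral cone $\mathcal C+\mathcal G$. These finitely many closed convex sets cover $\mathbb R^n$, which gives a uniform Lipschitz bound along every segment. ∎

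## IV. Main Results

We give the general design in Section IV.A, and show in Section IV.B that it cannot always be made linear. Section IV.C develops linear designs that use limited knowledge of the surroundings.

### A. Maximal Blocking with Unknown Surroundings

All states in a coset $x+\mathcal H$ must look alike from outside. The controller therefore selects one representative of the coset, and makes the coset move as that representative would move without control. We select the representative with the smallest drift in the strict Chebyshev sense. This choice requires only regional information. It also suits unknown surroundings, because the largest absolute drift is nonincreasing in every uncontrolled network of the form (1).

**Algorithm 1:**

1) Compute $V,W,\Lambda$ as in Proposition 1.

2) Set $G=LV=V\Lambda-BW$ and $\mathcal G=\operatorname{im}G$.

3) At state $x$, find $\xi$ such that $f(x)+G\xi=\rho(f(x))$.

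4) Apply $u=-W\xi$.

The matrix $G$ has full column rank, since $\ker L=\operatorname{span}\mathbf 1$ meets $\mathbb R^S$ only at zero. Thus $\xi$ is unique. The columns of $G$ are supported on $R$, so whether an element of $\mathcal G$ improves a vector depends only on that vector's entries in $R$. Consequently $u$ is a Lipschitz piecewise-linear function of the drifts on $R$, determined by the regional data.

**Theorem 1:** *Consider any network (1) containing one or more regions $(S_a,K_a,Q_a)$, with the sets $R_a=S_a\cup Q_a$ pairwise disjoint. Suppose each region applies Algorithm 1 to its own data. Then:*

*1) Each $\mathcal H_a$ is hidden from all nodes outside $S_a$. No synchronizing controller acting at $Q_a$ alone hides a larger subspace.*

*2) Synchronization is preserved. There are constants $C,\gamma>0$, depending on the network, such that every trajectory satisfies $\|x(t)-\alpha\mathbf 1\|_\infty\le Ce^{-\gamma t}\|f(x(0))\|_\infty$ for some $\alpha$.*

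*3) Every node $i$ outside $\bigcup_aS_a$ satisfies $|\dot x_i(t)|\le\|f(x(0))\|_\infty$ for all $t\ge0$.*

The proof rests on a strong maximum principle for trajectories confined to $\Sigma$. Let $\mathcal J$ be the set of Laplacians on the network graph with weights in $[\underline w,\overline w]$.

**Lemma 1:** *For any subspace $\mathcal G$, there are $\theta<1$ and $\ell$ with the following property. Let $\zeta:[0,1]\to\Sigma$ be Lipschitz and $J:[0,1]\to\mathcal J$ be measurable, with*

$$\dot\zeta+J\zeta\in\mathcal G\ \text{ a.e.},\qquad \min_i\zeta_i(t)\le0\le\max_i\zeta_i(t).\tag{4}$$

*Then $m(t)=\|\zeta(t)\|_\infty$ is nonincreasing, $m(1)\le\theta m(0)$, and $\|\dot\zeta\|_\infty\le\ell m$ almost everywhere.*

**Proof:** Take an interior time at which $\zeta$ and $m$ are differentiable, $g=\dot\zeta+J\zeta\in\mathcal G$, and $m>0$. Let $E=\{i:|\zeta_i|=m\}$. For $i\in E$, the function $\zeta_i^2-m^2$ has a maximum at this time, so $\zeta_i\dot\zeta_i=m\dot m$. Writing $w_{ji}$ for the current weights of $J$, we obtain

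$$\zeta_ig_i=m\dot m+\sum_{(j,i)\in\mathcal E}w_{ji}\,\zeta_i(\zeta_i-\zeta_j),\qquad i\in E.$$

Each term of the sum is nonnegative, and vanishes only if $\zeta_j=\zeta_i$. If all terms vanished for all $i\in E$, strong connectivity would make $\zeta$ a nonzero constant vector. This is excluded by (4).

Suppose $\dot m\ge0$. Then $\zeta_ig_i\ge0$ on $E$, with at least one strict inequality. So the support of $g$ meets $E$, and $\zeta_ig_i>0$ on the intersection. This says that $-g$ improves $\zeta$, contradicting $\zeta\in\Sigma$. Hence $\dot m<0$ at almost every time with $m>0$. It follows that $m$ is nonincreasing, and that $m(1)<m(0)$ unless $m(0)=0$.

Next, integrating (4) gives

$$\zeta(t)=\rho\Big(\zeta(s)-\int_s^tJ\zeta\Big),\qquad \zeta(s)=\rho(\zeta(s)).\tag{5}$$

Since $\rho$ is Lipschitz and $\mathcal J$ is bounded, the bound on $\dot\zeta$ follows.

Finally, suppose that no $\theta<1$ works. After scaling, there are pairs $(\zeta,J)$ with $m(0)=1$ and $m(1)\to1$. The functions $\zeta$ are uniformly bounded and uniformly Lipschitz. Along a subsequence they converge uniformly, and the edge weights converge weak-* in $L^\infty$ to functions with values in $[\underline w,\overline w]$. Relation (5) and the sign condition pass to the limit. The limit satisfies the hypotheses and has $m(0)=m(1)=1$, a contradiction. ∎

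**Proof of Theorem 1:** Concatenate the regional matrices $V_a,B_a,G_a$ into $V,B,G$, and let $W,\Lambda$ be block diagonal. Then (3) holds, and (2) holds on $\operatorname{im}V$. The blocks $G_a$ have disjoint supports, so $G$ has full column rank.

Put $\mathcal G=\operatorname{im}G$. If a sum of vectors $g_a\in\operatorname{im}G_a$ improves a vector, so does any summand whose support contains a maximizing index. The separate computations in Step 3 therefore produce

$$\zeta:=f(x)+G\xi=\rho(f(x)),$$

where $\rho$ now refers to the combined subspace $\mathcal G$. By (2) and (3),

$$\zeta=f(x-V\xi),\qquad \dot x=f(x)-BW\xi=\zeta-V\Lambda\xi.\tag{6}$$

The closed-loop vector field is globally Lipschitz, so solutions are unique and exist for all time.

*Hiding.* Replacing $x$ by $x+V\eta$ changes $f(x)$ by $-G\eta$. This leaves $\zeta$ unchanged and replaces $\xi$ by $\xi+\eta$. By (6), if $x(t)$ is a solution then so is $x(t)+Ve^{-\Lambda t}\eta$. Taking $\eta$ in block $a$ shows that $\mathcal H_a$ is hidden. Maximality is Proposition 1(b).

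*Synchronization.* At a consensus state, $f=0$ and $\xi=0$, so the state is an equilibrium. Along any solution, (2) and (6) give $\frac{d}{dt}f(x)=-J(x)\zeta+G\Lambda\xi$. Therefore

$$\dot\zeta+J(x)\zeta=G(\dot\xi+\Lambda\xi)\quad\text{a.e.}\tag{7}$$

Moreover, $\zeta=f(x-V\xi)$ is nonpositive at a largest entry of $x-V\xi$, and nonnegative at a smallest one. Lemma 1 thus applies on every unit time interval. Since $\|\zeta(0)\|_\infty\le\|f(x(0))\|_\infty$, both $\zeta$ and $\dot\zeta$ decay exponentially, with bounds proportional to $\|f(x(0))\|_\infty$.

Because $G$ is injective, (7) gives a bound of the same form for $\dot\xi+\Lambda\xi$. Also $\|G\xi(0)\|_\infty\le2\|f(x(0))\|_\infty$, and $-\Lambda$ is Hurwitz. Hence such a bound holds for $\xi$, and then by (6) for $\dot x$. So $x$ converges exponentially to a point where $f=\zeta-G\xi$ vanishes. By strong connectivity, that point is a consensus state.

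*Speed bound.* Outside $\bigcup_aS_a$, (6) reads $\dot x_i=\zeta_i$, and $\|\zeta\|_\infty$ is nonincreasing. ∎

Three remarks on the design are in order.

1) No controllability assumption or gain tuning is involved. By Proposition 1(c), $|K|+1$ actuators always hide a nonzero subspace.

2) Exact hiding requires exact regional weights. The rate $\gamma$ comes from a compactness argument and is not explicit.

3) The consensus value may differ from the open-loop one. However, the design also applies to any smaller subspace satisfying (3) with $-\Lambda$ Hurwitz. In a linear network with $\pi^TL=0$, imposing $\pi^TV=0$ gives $\pi^TBW=0$, so the consensus value is kept. This adds one equation in Proposition 1(c), and $|K|+2$ actuators then suffice to hide a mode.

### B. Linear Gains Do Not Suffice

When $Q\subseteq S$, any linear function of the signals used by Algorithm 1 is a gain $u=-Fx$ on the states of $S\cup K$. We now show that such gains cannot always deliver Theorem 1.

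Let $\varepsilon=10^{-2}$ and $K=\{1,2,3\}$. The private nodes are one actuation node $o$ and six leaves $p_i,p_i'$, $i\in K$. Each $i\in K$ is joined by bidirectional edges to $o$, $p_i$ and $p_i'$, with weights $\varepsilon^2$, $1$ and $\varepsilon^{-2}$ respectively.

**Theorem 2:** *For this region, let $F$ be any real gain on the states of $S\cup K$ that hides $\mathcal H$. Then there is a strongly connected linear network containing the region in which the closed loop has an exponentially growing mode.*

**Proof:** *Step 1: the hidden subspace.* Write $y=(x_1,x_2,x_3)$, and let bars denote averages over $i\in K$. The region contributes $\phi_i-Dy_i$ to $\dot y_i$, where

$$\phi_i=\varepsilon^2x_o+x_{p_i}+\varepsilon^{-2}x_{p_i'},\qquad D=\varepsilon^2+1+\varepsilon^{-2}.$$

A trajectory in $\mathbb R^S$ has $\phi\equiv0$, and its two kinds of leaves decay at the distinct rates $1$ and $\varepsilon^{-2}$. Hence it satisfies

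$$\bar\phi=0,\qquad x_{p_i}-\bar x_p=0,\qquad x_{p_i'}-\bar x_{p'}=0.\tag{8}$$

Conversely, the input at $o$ can maintain (8), and the resulting trajectory decays. So (8) defines $\mathcal H$, and no trajectory in $\mathbb R^S$ starts outside $\mathcal H$. The closed-loop unobservable subspace therefore equals $\mathcal H$. In particular $\mathcal H$ is invariant, and the closed loop induces dynamics on the quotient by $\mathcal H$.

*Step 2: the region seen from the cutset.* On this quotient, the private nodes are described by the quantities in (8). The leaf deviations are driven only by the deviations $y_i-\bar y$. For some real $\beta,\kappa$ depending on $F$,

$$\dot{\bar\phi}=-\beta\bar\phi+\kappa\bar y+(\text{a linear function of the leaf and cutset deviations}).$$

For signals proportional to $e^{st}$, with $s$ not real, we obtain $Dy-\phi=Y(s)y$, where

$$Y=\tfrac13Y_0\mathbf 1\mathbf 1^T+Y_1\big(I-\tfrac13\mathbf 1\mathbf 1^T\big)+\mathbf 1\nu(s)^T,\qquad \nu(s)^T\mathbf 1=0,$$

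$$Y_0=D-\frac{\kappa}{s+\beta},\qquad Y_1=\varepsilon^2+\frac{s}{1+s}+\frac{s}{1+\varepsilon^2s}.$$

*Step 3: diagonal dominance fails.* Suppose that $\operatorname{Re}Y_{ii}\ge\sum_{l\ne i}|Y_{il}|$ for all $i$ at $s=\mathrm j\omega$, for both $\omega=\varepsilon$ and $\omega=1/\varepsilon$. The trace of $Y$ is $Y_0+2Y_1$, and its off-diagonal entries sum to $2(Y_0-Y_1)$. Summing the row inequalities gives $2|Y_0-Y_1|\le\operatorname{Re}(Y_0-Y_1)+3\operatorname{Re}Y_1$, and so

$$|Y_0-Y_1|\le3\operatorname{Re}Y_1.\tag{9}$$

Direct evaluation gives $\operatorname{Re}Y_1\le3\varepsilon\omega$ at both frequencies. The ratio $\operatorname{Im}Y_1/\omega$ exceeds $1.99$ at $\omega=\varepsilon$, and equals $1$ at $\omega=1/\varepsilon$. Write

$$Y_0(\mathrm j\omega)=D-\beta\chi(\omega)+\mathrm j\omega\chi(\omega),\qquad \chi(\omega)=\frac{\kappa}{\beta^2+\omega^2}.$$

The imaginary parts in (9) give $\chi(\varepsilon)>1.9$ and $0.91\le\chi(1/\varepsilon)\le1.09$. The real parts give $|D-\beta\chi(\omega)|\le12$ at both frequencies. Since $D>10^4$, this forces $\chi(\varepsilon)/\chi(1/\varepsilon)<1.01$, a contradiction.

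After relabeling, then, $\operatorname{Re}Y_{11}<|Y_{12}|+|Y_{13}|$ at some $s=\mathrm j\omega$ with $\omega>0$.

*Step 4: destabilizing surroundings.* Choose $y\in\mathbb C^3$ with $y_1=1$, $|y_2|<1$, $|y_3|<1$ and $\operatorname{Re}(Y(\mathrm j\omega)y)_1<0$. Define

$$\tau_i(s)=y_i+\frac{sy_i+(Y(s)y)_i}{b}.$$

Fix $b>0$ so large that all three numbers $\tau_i(\mathrm j\omega)$ lie in the open unit disc.

Attach to node 1 an outgoing directed path of $N=\lceil2\pi c/\omega\rceil$ new nodes, with all edge weights equal to $c$. When node 1 carries $e^{st}$, the $l$th new node has the response $z_l(s)e^{st}$, where $z_l(s)=(1+s/c)^{-l}$. As $c\to\infty$, $z_l(\mathrm j\omega)-e^{-\mathrm j\omega l/c}\to0$ uniformly in $l\le N$. For large $c$, each $\tau_i(\mathrm j\omega)$ is therefore interior to the convex hull of the $z_l(\mathrm j\omega)$.

By continuity, this persists at some nonreal $s$ with $\operatorname{Re}s>0$. Write $\tau_i(s)=\sum_l\mu_{il}z_l(s)$ with $\mu_{il}>0$ and $\sum_l\mu_{il}=1$. Add an edge of weight $b\mu_{il}$ from the $l$th new node to node $i$. The resulting network is strongly connected. The equation of node $i$ is

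$$sy_i=-(Y(s)y)_i+b(\tau_i(s)-y_i),$$

which holds by construction. Thus $s$ is an eigenvalue of the quotient dynamics, and hence of the closed loop. ∎

### C. Linear Designs and Preservation of Slow Modes

In this subsection the network is linear, $u=-Fx$, and $r=\dim\mathcal H$. We replace the Chebyshev approximation by a projection in a quadratic form, chosen so that the projection needs only regional measurements.

**Lemma 2:** *Let $P=P^T\succeq0$ have an $L$-invariant kernel that meets $\mathcal H$ only at zero. Then the gain*

$$F=W(V^TPV)^{-1}V^TP\tag{10}$$

*hides $\mathcal H$ and vanishes on $\ker P$. The spectrum of $L+BF$ consists of the spectra of $\Lambda$, of $L$ on $\ker P$, and of $Z^TPLZ$, for a matrix $Z$ with $Z^TPZ=I$ and $V^TPZ=0$.*

**Proof:** Since $FV=W$, we have $(L+BF)V=V\Lambda$, so $\mathcal H$ is hidden. Let the columns of $Z$ be a $P$-orthonormal basis of a complement of $\ker P$ in $\ker V^TP$. Then $\mathbb R^n=\mathcal H\oplus\ker P\oplus\operatorname{im}Z$, and $F$ vanishes on the last two summands. The first two summands are invariant under $L+BF$. The coordinates of $x$ along the third are $Z^TPx$, so the remaining diagonal block is $Z^TP(L+BF)Z=Z^TPLZ$. ∎

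Let $\pi>0$ satisfy $\pi^TL=0$ and $\pi^T\mathbf 1=1$, and put $\Pi=\operatorname{diag}\pi$. The standard identity

$$y^T\Pi Ly=\tfrac12\sum_{(j,i)\in\mathcal E}\pi_iw_{ji}(y_i-y_j)^2\tag{11}$$

shows that $\alpha_L=\min\{y^T\Pi Ly:\ y^T\Pi y=1,\ \pi^Ty=0\}$ is positive. For an undirected network, $\alpha_L$ is the open-loop convergence rate.

**Theorem 3:** *Consider a linear network with a region.*

*(a) For $P=L^T\Pi L$, the gain (10) reads only the drifts on $R$, hides $\mathcal H$, and preserves synchronization. Apart from a simple zero and the eigenvalues of $\Lambda$, every eigenvalue of $L+BF$ has real part at least $\alpha_L$.*

*(b) For $P=\Pi$, the gain (10) reads only the states on $S$ and hides $\mathcal H$. Every eigenvalue of $L+BF$ has positive real part, except possibly a simple zero.*

*Both gains are determined by the regional data and the ratios of the entries of $\pi$ on $K$. Thus regional data suffice if $|K|=1$, or if the network is known to be weight-balanced.*

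**Proof:** (a) Here $\ker P=\operatorname{span}\mathbf 1$ and $V^TPx=-G^T\Pi f(x)$, which involves only the drifts on $R$. With $y=Lx$ we have $\pi^Ty=0$, so $x^TPLx=y^T\Pi Ly\ge\alpha_L\,x^TPx$. The symmetric part of $Z^TPLZ$ is therefore at least $\alpha_LI$, and Lemma 2 gives the claim.

(b) The rows of $V^T\Pi$ are supported on $S$. If $\pi^TV\ne0$, then $\mathbf 1\notin\operatorname{im}Z$. By (11), $Z^T\Pi LZ$ then has a positive definite symmetric part. If $\pi^TV=0$, the same gain arises from $P=\Pi-\pi\pi^T$. This matrix is positive semidefinite, has kernel $\operatorname{span}\mathbf 1$, and satisfies $PL=\Pi L$. Again $\mathbf 1\notin\operatorname{im}Z$, and (11) applies.

For the last claim, note that $\pi_S^TL_{SS}=-\pi_K^TL_{KS}$, where the grounded Laplacian $L_{SS}$ is invertible. Rescaling $\Pi$ does not change either gain. ∎

*Remark:* Part (b) and Proposition 1(c) give the conclusion of [1, Theorem 6] with one actuator fewer and without controllability. They also avoid a difficulty with the time-scale argument, since fast regional eigenvalues alone do not imply stability. For example, take the unit path 1–2–3–4, with nodes 1, 2, 3 accessible and actuated. Assign the matrix $\operatorname{diag}(3\sigma,A)$ in place of the Laplacian of the accessible subgraph, where $A$ has eigenvalues $\sigma,2\sigma$ and $A_{11}=-\delta$. Node 1 is then hidden. The characteristic polynomial of the full closed loop has the factor $(s+1)(s+\sigma)(s+2\sigma)+s(s-\delta)$. However large $\sigma$ is, this factor is unstable when $\delta>2\sigma^2+3\sigma$.

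For undirected networks, a polynomial choice of $P$ keeps part of the global eigenstructure. Let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $L$, and let $d\ge0$ be the graph distance from $Q$ to $K$.

**Theorem 4:** *Consider an undirected linear network, and let $1\le k\le d+1$. Assume that: 1) $\lambda_k<\lambda_{k+1}$, and 2) no eigenvector for $\lambda_1,\dots,\lambda_k$ is supported on $S$. Take $P=\prod_{j=1}^k(L-\lambda_jI)$.*

*Then the gain (10) reads only the states on $S\cup K$, and is determined by the regional data and $\lambda_2,\dots,\lambda_k$. It hides $\mathcal H$, and keeps $\lambda_1,\dots,\lambda_k$ together with their eigenvectors. The other eigenvalues of $L+BF$ are those of $\Lambda$ and real numbers $\mu_1\le\dots\le\mu_{n-k-r}$ satisfying*

$$\lambda_{k+j}\le\mu_j\le\lambda_{k+j+r}.$$

**Proof:** By (3), $L^j\mathcal H\subseteq\mathcal H+\sum_{i<j}L^i\operatorname{im}B$. Every node at distance less than $d$ from $Q$ lies in $S$. Hence

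$$L^j\mathcal H\subseteq\mathbb R^S\qquad(0\le j\le d).\tag{12}$$

For $j\le d+1$, the matrix $L^jV$ is therefore supported on $S\cup K$, and is computed from the columns of $L$ indexed by $S$. This proves the claims about what the gain reads and depends on.

The matrix $P$ is positive semidefinite, and its kernel is spanned by the first $k$ eigenvectors. Suppose $0\ne h\in\mathcal H\cap\ker P$. Then $h,Lh,\dots,L^{k-1}h$ span an $L$-invariant subspace of $\ker P$. By (12), it lies in $\mathbb R^S$. It contains an eigenvector, contrary to assumption 2. So Lemma 2 applies.

The matrix $U=P^{1/2}Z$ has $n-k-r$ orthonormal columns in $(\ker P)^\perp$. Since $P$ commutes with $L$, we have $Z^TPLZ=U^TLU$. The eigenvalues of $L$ on $(\ker P)^\perp$ are $\lambda_{k+1},\dots,\lambda_n$, and Cauchy's interlacing theorem completes the proof. ∎

The next result shows that $d+1$ cannot be replaced by $d+2$, even if stability is not required.

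**Theorem 5:** *Consider an undirected linear network with $|K|=1$. Let $M$ be the principal submatrix of $L$ on $T=S\cup K$. Assume that: 1) $\dim\mathcal H=|S|-d$ and $\mathcal H$ is not $L$-invariant, and 2) $\lambda_{d+2}<\lambda_{\min}(M)$ and no eigenvector of $L$ vanishes on all of $T$. Then no gain on the states of $T$ both hides $\mathcal H$ and keeps the $d+2$ slowest eigenvalues with their eigenvectors.*

**Proof:** Regard $B$, $F$ and $\mathcal H$ as restricted to $T$, and let $e$ be the indicator vector of the cut vertex. The vectors $e,Me,\dots,M^de$ are independent, since each reaches one hop further than the previous one. By (12) they are orthogonal to $\mathcal H$. By assumption 1, they span its orthogonal complement in $\mathbb R^T$.

Suppose $F$ hides $\mathcal H$. The argument for (12) also applies to the closed-loop unobservable subspace. That subspace therefore equals $\mathcal H$, so $\mathcal H$ is invariant. Hence $e^TM^d(M+BF)$ vanishes on $\mathcal H$, and

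$$e^TM^dBF=-e^Tg(M)$$

for some monic polynomial $g$ of degree $d+1$.

Let $v$ be the restriction to $T$ of an eigenvector for $\lambda_j$, with $j\le d+2$. Then $(M-\lambda_jI)v$ is a multiple of $e$. By assumption 2, $v$ is a nonzero multiple of $(M-\lambda_jI)^{-1}e$. These eigenvalues are simple, since otherwise some eigenvector would vanish on $T$. Keeping the eigenpair requires $BFv=0$, and so

$$e^Tg(M)(M-\lambda_jI)^{-1}e=0,\qquad j=1,\dots,d+2.$$

Put $p(s)=\prod_{j\le d+2}(s-\lambda_j)$. By partial fractions, $g/p$ is a linear combination of the functions $1/(s-\lambda_j)$. Therefore $e^Tg(M)p(M)^{-1}g(M)e=0$. Since $p(M)\succ0$, this gives $g(M)e=0$.

The span of $e,\dots,M^de$ is thus $M$-invariant, and so is its orthogonal complement $\mathcal H$. As $L$ agrees with $M$ on $\mathbb R^S$, this contradicts assumption 1. ∎

The assumptions can be met for every $d$. For assumption 1, attach to the cut vertex a leaf of weight 5 and a unit-weight path of length $d$ ending at the only actuator. Then $\mathcal H$ is one-dimensional, with $\Lambda=5$. It is not $L$-invariant: for $d\ge1$ the grounded path has no eigenvalue above 4, and for $d=0$ the leaf drives the cut vertex.

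Assumption 2 holds for any region with one cut vertex when the surroundings are a sufficiently long unit-weight path attached by one end. Indeed, $M\succ0$ stays fixed while $\lambda_{d+2}\to0$, and an eigenvector that vanishes on $T$ must vanish along the whole path.

## V. Numerical Examples

Two small examples illustrate the nonlinear and linear designs.

**Example 1:** Take the bidirectional unit-weight path 1–4–3–5–2, with $S=\{1,2,3\}$, $K=\{4,5\}$ and $Q=\{3\}$. On $S$ we have $V=(1,1,-1)^T$ and $G=(1,1,-2)^T$, with $W=\Lambda=1$. Step 3 of Algorithm 1 minimizes $\max(|f_1+\xi|,|f_2+\xi|,|f_3-2\xi|)$. With $\sigma=f_1+f_2+f_3$, the resulting law is

$$u=\frac{f_1+f_2}{2}-\frac{\operatorname{sgn}\sigma}{3}\max\Big(|\sigma|-\frac{|f_1-f_2|}{2},\,0\Big).$$

By Theorem 1, this one law preserves synchronization for all admissible surroundings attached at nodes 4 and 5. None of $x_1,x_2,x_3$ can be determined from outside.

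**Example 2:** Join node 3 to nodes 1, 2 and 4 by bidirectional edges of weights 21, 28 and 12. The eigenvalues of $L$ are $0,14,24,84$. Take $S=Q=\{1,2\}$ and $K=\{3\}$, so that $d=1$ and $V=(4,-3,0,0)^T$. Choosing $\Lambda=24$ gives $W=(12,12)^T$. Theorem 4 with $k=2$ yields

$$u_1=u_2=-1.2\,(x_1-2x_2+x_3).$$

This feedback does not read $x_4$, yet it keeps the slow eigenvectors $\mathbf 1$ and $(3,2,1,-6)^T$. The eigenvalues of $L+BF$ are $0,14,24,82.8$, and the mode at 24 is hidden.

## VI. Conclusions and Future Work

For a linear region in a strongly connected diffusive network of the form (1), memoryless regional feedback hides as much from the outside as any synchronizing controller with the same actuators. It needs no model of the surroundings, but in general it must then be nonlinear. In linear networks, a few global parameters restore linearity. In the undirected case, under the conditions of Theorem 4, they also allow slow modes to be kept exactly.

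Questions not resolved here include: 1) regions with nonlinear or higher-order dynamics, 2) switching surroundings, 3) an explicit convergence rate for Algorithm 1, and 4) whether regional data always suffice for a linear design when $|K|=2$.
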